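# Regret Bounds for Gaussian-Process Optimization from a Single Past Function

Claude

*Autonomous unpublished manuscript*

## Abstract

With $T$ evaluations of a centered Gaussian process on $N$ points, an agent that knows the covariance can secure a fraction of about $\sqrt{\log T/\log N}$ of the expected maximum. An agent that knows nothing can secure only $T/N$. We ask what is possible when the agent's only information is one earlier, independent draw from the same prior. We show that this restores the known-prior guarantee up to a universal constant, for every covariance and every $2\le T\le N$. We then determine the exact worst-case fraction in large domains, where the maximum is many standard deviations high. For $T=N^\theta$ it converges to $\lceil 1/\theta\rceil^{-1/2}$, compared with $(1/\theta)^{-1/2}$ under a known prior. The ranking of one past function suffices to attain this value, and no adaptive policy with $o(\log N)$ past functions exceeds it.

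## 1 Introduction

Wüthrich, Schölkopf and Krause [1] studied Gaussian-process (GP) optimization with a budget $T$ far too small to locate the optimum among $N$ candidates. They showed that variants of expected improvement and UCB still collect a fraction $(1-o(1))\sqrt{\log T/\log N}$ of the expected maximum of any centered GP. The covariance does not appear in this guarantee, yet their algorithms need it. They also showed that a policy which ignores the prior can be held to a fraction $T/N$.

How much of the prior does the guarantee require? We consider the least data one could have: a single function drawn earlier from the same prior, such as the score table of one previous task. This table is independent of the function to be optimized, and it is too small to estimate even one variance consistently.

Nevertheless, one table recovers the guarantee up to a constant factor (Theorem 1). The exact loss in large domains is a rounding (Theorems 2 and 3). For $T=N^\theta$ with $0<\theta<1$, the limiting worst-case fractions are as follows.

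| Information available to the agent | Fraction of the expected maximum |
|---|---|
| None | $0$ |
| Between one and $o(\log N)$ past functions | $1/\sqrt{\lceil 1/\theta\rceil}$ |
| The prior [1] | $1/\sqrt{1/\theta}$ |

In this minimax sense, one past function is worth as much as the whole prior exactly when $\theta\in\{1/2,1/3,1/4,\dots\}$. Between these values additional evaluations bring no gain: a budget of $N^{0.99}$ guarantees no more than a budget of $N^{0.5}$.

### 1.1 Related Work

#### 1.1.1 Known Prior

Our setting and performance measure come from [1]. Earlier bounds such as those of Srinivas et al. [2] rest on the information gain. As explained in [1], they say little while most of the domain remains unexplored. De et al. [3] and Nadimpalli [4] approximate the supremum of a known GP using few of its coordinates. Their approximations add constants to the retained coordinates, which an optimizer cannot do.

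#### 1.1.2 Prior Learned from Past Functions

Wang, Kim and Kaelbling [5] analyze the model in which past functions and the target are independent draws from an unknown GP; see also [6]. They estimate the prior and then run a standard acquisition rule. Their finite-domain bound requires more than $T+2$ past functions and depends on the information gain. We use one past function and estimate nothing.

Single-sample guarantees are familiar from prophet inequalities [7, 8], where one sample per variable gives the optimal single-choice ratio. The variables there are independent, whereas our difficulty is an arbitrary unknown correlation structure.

#### 1.1.3 Level Sets of Gaussian Fields

Ding, Eldan and Zhai [9] study an independent copy of a field on a high level set of the original. They rotate the two copies into each other, and their Lemma 2.3 gives a Pythagorean upper bound for the copy. Theorem 2 rests on a lower bound of the same shape for order statistics. Related results on level sets and near-maximizers appear in [10, 11].

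We also borrow the Maurey–Pisier device of differentiating along a rotation [12], and the standard representation of weighted sampling by exponential variables. To our knowledge, neither the one-sample guarantee nor the rounding phenomenon has appeared before.

## 2 Problem Definition

The unknown function is $F=(F_n)_{n\in[N]}\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular. The agent knows $N$ and the budget $T$, with $2\le T\le N$, but not $\mu$ or $\Sigma$. It is shown $m$ *past functions* $X^1,\dots,X^m\in\mathbb R^N$, which are independent copies of $F$. For $m=1$ we write $X$.

In round $t\in[T]$ the agent picks an arm $A_t$ and observes $Y_t=F_{A_t}$. Policies may be randomized and adaptive. Following [1], we write
$$\hat F=\max_nF_n,\qquad \check F=\min_nF_n,\qquad \hat{\check F}=\hat F-\check F,$$
and define $\hat Y,\check Y,\hat{\check Y}$ in the same way from $Y_1,\dots,Y_T$. We exclude the trivial case $\mathbb E[\hat{\check F}]=0$. Expectations include the past functions and the policy's randomness.

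For centered priors ($\mu=0$), the normalized regret is
$$\operatorname{normreg}=1-\frac{\mathbb E[\hat Y]}{\mathbb E[\hat F]}.$$
Since $A_1$ is independent of $F$, every policy then has $\mathbb E[\hat Y]\ge\mathbb E[Y_1]=0$.

### 2.1 Large Domains

Let $\sigma^2=\max_n\Sigma_{nn}$. The *height* of a centered prior is
$$w=\mathbb E[\hat F]/\sigma .$$
It is at most $\sqrt{2\log N}$. Unlike $N$, it cannot be inflated by duplicating arms, so $w\to\infty$ expresses that the domain is effectively large.

## 3 Results

### 3.1 Optimization Algorithms

Both of our policies use one past function and choose all their arms before making any observation.

**Definition 1 (Power sampling).** Set $A_1=1$. Draw $A_2,\dots,A_T$ independently with
$$P(A_t=n\mid X)\ \propto\ |X_n-X_1|^{2\log N}.$$

**Definition 2 (Rank sampling).** Sort the arms by decreasing $X_n$, breaking ties by index. Draw $T$ ranks independently from a distribution $\pi$ on $[N]$ and evaluate the arms with these ranks. Put
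$$k=\left\lceil\frac{\log N}{\log T}\right\rceil,\qquad r_j=\min\{T^j,N\}\quad(0\le j\le k).$$
We call $\pi$ *$B$-spread* if $\pi_r\ge 1/(Br_j)$ whenever $1\le j\le k$ and $r\le r_j$.

The *block* distribution picks $j\in[k]$ uniformly and then a uniform rank in $[r_j]$. It is $k$-spread. The *harmonic* distribution $\pi_r\propto1/r$ is $(1+\log N)$-spread for every $T$ at once.

### 3.2 Upper Bound on the Regret for the Extremization Problem

As in [1], we begin with the task of finding both large and small values, for which the mean may be arbitrary.

**Theorem 1.** *For every $\mu$, every $\Sigma$ and all $2\le T\le N$, power sampling satisfies*
$$\frac{\mathbb E[\hat{\check F}]-\mathbb E[\hat{\check Y}]}{\mathbb E[\hat{\check F}]}\le 1-\frac{1-1/T}{17}\sqrt{\frac{\log T}{\log N}} .$$

*Proof outline.* Power sampling does essentially as well as evaluating all near-maximizers of a randomly reweighted version of $|X_n-X_1|$. We rotate $X$ towards $F$ through the angle $\sqrt{\log T/\log N}$ and follow the initial maximizer. If it falls behind, some near-maximizer must be moving quickly. If it does not, then either its mean is large or the curvature of its own path forces it to move. At each angle the velocities form an independent copy of $F-\mu$, so in both cases the near-maximizers carry new values of large magnitude. The full proof is in Appendix A.

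### 3.3 Upper and Lower Bounds on the Regret for the Maximization Problem

#### 3.3.1 Upper Bound for Power Sampling

**Corollary 1.** *For every centered prior and all $2\le T\le N$, power sampling satisfies*
$$\operatorname{normreg}\le1-\frac{1-1/T}{17}\sqrt{\frac{\log T}{\log N}} .$$

*Proof.* The arms are independent of $F$, and $-F$ has the law of $F$. Hence $\mathbb E[\hat{\check Y}]=2\mathbb E[\hat Y]$ and $\mathbb E[\hat{\check F}]=2\mathbb E[\hat F]$, and Theorem 1 applies. ∎

The prior $\Sigma=I$ shows that the order $\sqrt{\log T/\log N}$ cannot be improved, even when the prior is known.

#### 3.3.2 Upper Bound for Rank Sampling

For priors of large height we obtain the sharp constant.

**Theorem 2.** *For every centered prior of height $w$ and all $2\le T\le N$, rank sampling with a $B$-spread distribution satisfies*
$$\operatorname{normreg}\le 1-\frac1{\sqrt{\lceil \log N/\log T\rceil}}+\frac{15\log(2+w)+3\log B}{w}.$$

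*Proof outline.* Let $a_j$ be the positive part of the past value at rank $r_j$, and put $a_k=0$. Among the top $r_{j+1}$ arms, a fraction of at least $1/(2T)$ has new values of about $\sqrt{a_j^2-a_{j+1}^2}$ or more. The squares of these $k$ quantities sum to $a_0^2\approx\mathbb E[\hat F]^2$, so one of them is at least about $\mathbb E[\hat F]/\sqrt k$. The full proof is in Appendix B.

#### 3.3.3 Lower Bound for All Policies

The ceiling in Theorem 2 is unavoidable, even with adaptivity and a growing number of past functions.

**Theorem 3.** *Let $0<\epsilon\le1/10$, and let $k\ge2$, $m\ge1$ and $d\ge1+m/\epsilon^2$ be integers. Suppose that*
$$N\ge T^{k-1}(3/\epsilon)^{(k+1)d}.$$
*Then, for every policy with $m$ past functions, there is a centered prior of height at least $\sqrt d/2$ on which*
$$\operatorname{normreg}\ge1-\frac1{\sqrt k}-6\epsilon .$$

*Proof outline.* We take a linear GP whose arms lie on concentric spheres in $\mathbb R^d$ with radii $\sqrt1,\sqrt2,\dots,\sqrt k$. Each sphere has far more than $T$ times as many arms as the next. The past functions reveal only an $m$-dimensional projection of each arm. If the unrevealed part of an arm is noticeably longer than $1$, its projection is lost among those of the previous sphere. The policy therefore finds only unrevealed parts of length about $1$ or less, while the optimum uses length about $\sqrt k$. The full proof is in Appendix C.

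## 4 Relation to the Known-Prior Setting

Let $\mathcal R_m(N,T,\kappa)$ be the infimum, over policies with $m$ past functions, of the worst normalized regret over centered priors of height at least $\kappa$. Define $\mathcal R_{\rm known}$ in the same way for policies that are given $\Sigma$.

**Corollary 2.** *Fix $0<\theta<1$ and let $N\to\infty$ with $T=\lceil N^\theta\rceil$. Suppose that $\kappa\to\infty$, $\kappa=o(\sqrt{\log N})$ and $1\le m=o(\log N)$. Then*
$$\mathcal R_0\to1,\qquad \mathcal R_m\to1-\frac1{\sqrt{\lceil1/\theta\rceil}},\qquad \mathcal R_{\rm known}\to1-\sqrt\theta .$$

*Proof.* Let $k=\lceil1/\theta\rceil$, which equals $\lceil\log N/\log T\rceil$ for large $N$. Theorem 2 with the block distribution gives the upper bound on $\mathcal R_m$.

For the lower bound, fix $\epsilon$ and take $d=\lceil1+m/\epsilon^2+4\kappa^2\rceil=o(\log N)$. Since $(k-1)\theta<1$, Theorem 3 applies for large $N$. Now let $\epsilon\to0$.

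For $\mathcal R_0$, put independent standard normal values on a uniformly random set of $M=\lfloor\sqrt{N/T}\rfloor$ arms, and zero elsewhere. The height eventually exceeds $\kappa$. A policy sees only zeros until it hits this set, so it does so with probability at most $TM/N\to0$. By Cauchy–Schwarz, $\mathbb E[\hat Y]=o(\mathbb E[\hat F])$.

The last limit is due to [1]. Their Corollary 1 gives $\operatorname{normreg}\le1-\sqrt{\log T/\log N}+o(1)$ uniformly over centered priors as $T\to\infty$. Their Lemma 1 gives the matching lower bound for $\Sigma=I$, whose height eventually exceeds $\kappa$. ∎

The known-prior limit holds without any condition on the height. With one past function the condition is needed, as the next lemma shows for $1/2\le\theta<1$.

**Lemma 1.** *There is a $c>0$ with the following property. If $T=o(N)$ and $N$ is large, then every policy with one past function has $\operatorname{normreg}\ge1-1/\sqrt2+c$ on some centered prior.*

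The proof is in Appendix D.

## 5 Limitations

The past function is observed on the whole domain. This is close to necessary. If only $n$ of its entries can be inspected, a prior with a single nonzero arm limits the fraction to $(n+T)/N$.

Without a condition on the height, we determine the optimal fraction only up to a constant factor. We also do not determine the minimax value for $m$ of order $\log N$ or larger.

Finally, the comparison with the known-prior setting is between worst cases. On a particular prior, an adaptive policy that knows $\Sigma$ may do much better than ours.

## 6 Conclusion

One independent draw from an unknown GP recovers the known-prior worst-case guarantee up to a universal constant. In large domains with a polynomial budget, the exact price of not knowing the prior is that $\log N/\log T$ is rounded up to an integer. Sampling by past rank attains this value, and $o(\log N)$ further draws do not improve it.

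## A Proof of Theorem 1

### A.1 A Deterministic Inequality

**Lemma 2.** *Let $z_n(s)=\nu_n+b_n\cos(s-s_n)$ with $b_n\ge0$ for $n\in[N]$, and let $u=\max_n|z_n|$. Let $0<\alpha\le1$. Suppose that $V$ is integrable on $[0,\alpha]$ and that*
$$|z_n(s)|\ge e^{-\alpha^2/2}u(s)\quad\Longrightarrow\quad V(s)\ge\max\{|\nu_n|,|z_n'(s)|\}.$$
*Then $J:=\int_0^\alpha V\ge\alpha^2u(0)/5.1$.*

*Proof.* Assume $a:=u(0)>0$ and choose $n$ with $|z_n(0)|=a$. The function $u$ is Lipschitz, and almost everywhere $|u'|=|z_l'|$ for a maximizing index $l$. Thus $|u'|\le V$, and $u\le a+J$ on $[0,\alpha]$.

Suppose there is a first $\tau\le\alpha$ with $|z_n(\tau)|=e^{-\alpha^2/2}u(\tau)$. Then $|z_n'|\le V$ on $[0,\tau]$, so
$$a-J\le|z_n(\tau)|\le e^{-\alpha^2/2}(a+J).$$
This gives $J\ge a\tanh(\alpha^2/4)\ge0.244\,\alpha^2a$, which suffices.

Otherwise the hypothesis applies to $n$ on all of $[0,\alpha]$. The integral of $|\sin|$ over any interval of length $\alpha$ is at least $2(1-\cos(\alpha/2))\ge0.244\,\alpha^2$. Hence $J\ge\alpha|\nu_n|$ and $J\ge0.244\,\alpha^2b_n$, and
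$$a\le|\nu_n|+b_n\le\frac J\alpha+\frac{J}{0.244\,\alpha^2}\le\frac{5.1J}{\alpha^2}.\qquad∎$$

### A.2 Power Sampling and Near-Maximizers

Let $p=2\log N$. Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables, independent of everything else. For $x\in\mathbb R^N$ define
$$\omega_n=\Big(\frac{\min_l\xi_l}{\xi_n}\Big)^{1/p}\in(0,1],\qquad S(x)=\Big\{n:\ \omega_n|x_n|\ge T^{-1/p}\max_l\omega_l|x_l|\Big\}.$$
Since $\min_l\xi_l$ has the law of $\xi_n/N$, Jensen's inequality gives
$$\mathbb E[\omega_n]\ge e^{\mathbb E[\log\omega_n]}=N^{-1/p}=e^{-1/2}.\tag{1}$$

**Lemma 3.** *Fix $x\ne0$ and $f$ in $\mathbb R^N$. If $A_2,\dots,A_T$ are independent with $P(A_t=n)=q_n\propto|x_n|^p$, then*
$$\mathbb E\Big[\max_{2\le t\le T}|f_{A_t}|\Big]\ge\Big(1-\frac1T\Big)\mathbb E\Big[\max_{n\in S(x)}|f_n|\Big].$$

*Proof.* The variables $\tau_n=\xi_n/q_n$ are independent exponentials with rates $q_n$, and $S(x)=\{n:\tau_n\le T\min_l\tau_l\}$. Fix $U\subseteq[N]$ and put $q=\sum_{n\in U}q_n$. The set $S(x)$ meets $U$ exactly when $\min_U\tau\le T\min_{U^c}\tau$. This event has probability
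$$\frac{Tq}{Tq+1-q}\le1-(1-q)^T\le\frac T{T-1}\big(1-(1-q)^{T-1}\big).$$
The first inequality follows from $(1-q)^{T-1}(1+(T-1)q)\le1$. The second follows from the concavity of $t\mapsto1-(1-q)^t$.

The last bracket is the probability that some $A_t$ lies in $U$. Take $U=\{n:|f_n|>y\}$ and integrate over $y\ge0$. ∎

### A.3 Final Bound

Replace $F$ by $(F_n-F_1)_n$ and $X$ by $(X_n-X_1)_n$, and let $\mu$ denote their new common mean. This changes neither the policy nor any range. Now $Y_1=0$, and $X\neq0$ almost surely. By Lemma 3,
$$\mathbb E[\hat{\check Y}]\ge\mathbb E\big[\max_t|Y_t|\big]\ge(1-1/T)\,Q,\qquad Q:=\mathbb E\Big[\max_{n\in S(X)}|F_n|\Big].\tag{2}$$

Define
$$x(s)=\mu+(X-\mu)\cos s+(F-\mu)\sin s,\qquad V(s)=\frac12\sum_{\pm}\ \max_{n\in S(x(s))}|\mu_n\pm x_n'(s)| .$$
For each $s$ and either sign, the pair $(x(s),\mu\pm x'(s))$ has the law of $(X,F)$ and is independent of $\omega$. Therefore $\mathbb E[V(s)]=Q$. For every $n\in S(x(s))$ we also have
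$$V(s)\ge\tfrac12\big(|\mu_n+x_n'(s)|+|\mu_n-x_n'(s)|\big)=\max\{|\mu_n|,|x_n'(s)|\}.$$

Set $\alpha=\sqrt{\log T/\log N}$, so that $T^{-1/p}=e^{-\alpha^2/2}$. Since $\omega_n\le1$, Lemma 2 applies to $z_n=\omega_nx_n$. Take expectations, and apply (1) to the index that maximizes $|X_n|$, which is independent of $\omega$:
$$\alpha Q\ge\frac{\alpha^2}{5.1}\mathbb E\big[\max_n\omega_n|X_n|\big]\ge\frac{\alpha^2e^{-1/2}}{5.1}\mathbb E\big[\max_n|X_n|\big]\ge\frac{\alpha^2e^{-1/2}}{10.2}\mathbb E[\hat{\check F}].$$
As $e^{-1/2}/10.2>1/17$, the theorem follows from (2). ∎

## B Proof of Theorem 2

### B.1 Order Statistics under Rotation

Let $X,F$ be independent copies of a centered Gaussian vector with at least two coordinates and variances at most $1$. Put
$$H(\alpha)=X\cos\alpha+F\sin\alpha,\qquad K(\alpha)=-X\sin\alpha+F\cos\alpha .$$
For each $\alpha$, these are again two independent copies of that vector. Let $n_r(\alpha)$ be the index of rank $r$ in $H(\alpha)$, with ties broken by index, and let $h_r(\alpha)$ be its value.

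Two coordinates of $H$ either agree identically or agree at finitely many angles per period. Hence the ranking is locally constant outside a finite set, and there
$$h_r'(\alpha)=K_{n_r(\alpha)}(\alpha).\tag{3}$$
Given $H(\alpha)$, the right-hand side is centered normal with variance at most $1$.

**Lemma 4.** *(a) For $\alpha,\Lambda\ge0$, we have $P\big(h_r(\alpha)<h_r(0)-\Lambda\alpha\big)\le e^{-\Lambda^2/2}$.*

*(b) We have $\mathbb E[h_1(0)-h_2(0)]\le\sqrt{2\pi}$.*

*Proof.* (a) We may assume $\alpha>0$. By (3) and Jensen's inequality,
$$\mathbb E\big[e^{\Lambda(h_r(0)-h_r(\alpha))/\alpha}\big]\le\frac1\alpha\int_0^\alpha\mathbb E\big[e^{-\Lambda K_{n_r(s)}(s)}\big]ds\le e^{\Lambda^2/2}.$$
Markov's inequality gives the claim.

(b) Since $H(\pi)=-H(0)$, no index is the strict maximizer on all of $[0,\pi]$. So $h_1-h_2$ vanishes somewhere on this interval, and
$$h_1(0)-h_2(0)\le\int_0^\pi(h_2'-h_1')_+ .$$
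By (3), the integrand is conditionally the positive part of a centered normal variable with standard deviation at most $2$. Its mean is therefore at most $2/\sqrt{2\pi}$. ∎

Part (b) shows that enlarging the budget by a moderate factor changes little.

**Lemma 5.** *Let $\sigma=1$, and let $\hat Y_t$ be the best value among $t$ independent draws from a fixed rank distribution. For $T'\ge T$,*
$$\mathbb E[\hat Y_{T'}]\le\mathbb E[\hat Y_T]+\sqrt{2\pi}\log(T'/T).$$

*Proof.* By exchangeability, $t\,\mathbb E[\hat Y_t-\hat Y_{t-1}]$ equals the expected gap between the two largest of $Y_1,\dots,Y_t$. Given the arms, these values form a centered Gaussian vector, so Lemma 4(b) bounds the expected gap by $\sqrt{2\pi}$. Divide by $t$ and sum over $T<t\le T'$. ∎

### B.2 A Likely Event

Scale so that $\sigma=1$ and $\mathbb E[\hat F]=w$. We must show that
$$\mathbb E[\hat Y]\ge w/\sqrt k-15\log(2+w)-3\log B.\tag{4}$$
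Note that $B\ge1$. If $w<10\sqrt k$, the right-hand side is negative and (4) holds. So assume $w\ge10\sqrt k$.

Put $\Lambda=\sqrt{10\log w}$, and consider the grid that divides $[0,\pi/2]$ into $\lceil w\rceil$ equal intervals. Let $\mathcal G$ be the event that $h_1(0)>0$ and that, for all grid angles $\alpha$ and all $0\le j<k$:

1. $h_{r_j}(\alpha)\ge h_{r_j}(0)-\Lambda\alpha$;
2. at least half of the top $r_j$ arms of $H(\alpha)$ satisfy $|K_n(\alpha)|\le\Lambda$.

For a given pair $(\alpha,j)$, the first condition fails with probability at most $w^{-5}$ by Lemma 4(a). The second fails with probability at most $4w^{-5}$, by the independence of $H(\alpha)$ and $K(\alpha)$ and Markov's inequality.

The Gaussian Poincaré inequality gives $\operatorname{Var}h_1(0)\le1$, so $P(h_1(0)\le0)\le w^{-2}$. Altogether,
$$P(\mathcal G^c)\le w^{-2}+5k(w+2)w^{-5}\le2w^{-2}.$$

### B.3 Finding Many Good Arms

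Put $a_j=\max\{h_{r_j}(0),0\}$ for $j<k$, and $a_k=0$. Define
$$L=a_0/\sqrt k-4\Lambda-2a_0/w .$$
We claim that on $\mathcal G$, given $X$ and $F$, one draw of the policy has value at least $L$ with probability at least $1/(2BT)$.

By telescoping, some $j<k$ satisfies $a_j^2-a_{j+1}^2\ge a_0^2/k>0$. Write $a=a_j=h_{r_j}(0)$ and
$$\alpha_0=\arccos(a_{j+1}/a)\in(0,\pi/2],\qquad\gamma=\arctan(2\Lambda/a).$$
Then $a\sin\alpha_0\ge a_0/\sqrt k$. Let $\alpha$ be the largest grid angle strictly below $\alpha_0-\gamma$, or $0$ if there is none. In both cases $\alpha_0-\alpha\le2\Lambda/a+2/w$.

Let $U$ consist of those top $r_j$ arms of $H(\alpha)$ for which $|K_n(\alpha)|\le\Lambda$. On $\mathcal G$ we have $|U|\ge r_j/2$, and every $n\in U$ satisfies $H_n(\alpha)\ge a-\Lambda\alpha$.

*The arms in $U$ have large new values.* On $[0,\pi/2]$ we have $\alpha\sin\alpha+\cos\alpha\le\pi/2$. Hence
$$F_n=H_n(\alpha)\sin\alpha+K_n(\alpha)\cos\alpha\ge a\sin\alpha-\tfrac\pi2\Lambda\ge a\sin\alpha_0-a(\alpha_0-\alpha)-\tfrac\pi2\Lambda\ge L .$$

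*The arms in $U$ have past rank at most $r_{j+1}$.* This is immediate if $\alpha=0$ or $j+1=k$. Otherwise $\alpha+\gamma<\alpha_0$, and $\alpha\cos\alpha\le\sin\alpha$ gives
$$\begin{aligned}X_n&=H_n(\alpha)\cos\alpha-K_n(\alpha)\sin\alpha\ge a\cos\alpha-2\Lambda\sin\alpha\\&=\sqrt{a^2+4\Lambda^2}\,\cos(\alpha+\gamma)>a\cos\alpha_0=a_{j+1}\ge h_{r_{j+1}}(0).\end{aligned}$$

One draw therefore lands in $U$ with probability at least $|U|/(Br_{j+1})\ge1/(2BT)$, which proves the claim.

### B.4 Final Bound

Take $T'=T\lceil4B\log w\rceil$ draws from the same rank distribution. On $\mathcal G$ they all miss $U$ with probability at most $w^{-2}$. Hence $P(\hat Y_{T'}<L)\le3w^{-2}$.

We always have $L-\hat Y_{T'}\le a_0+|Y_1|$. Moreover $w\le\mathbb E[a_0]\le\|a_0\|_2\le w+1$ and $\|Y_1\|_2\le1$. By Cauchy–Schwarz and $w\ge10$,
$$\mathbb E[\hat Y_{T'}]\ge\mathbb E[L]-\frac{\sqrt3\,(w+2)}w\ge\frac w{\sqrt k}-4\Lambda-5 .$$
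Lemma 5 now yields
$$\mathbb E[\hat Y_T]\ge\frac w{\sqrt k}-4\sqrt{10\log w}-5-\sqrt{2\pi}\log(5\log w)-\sqrt{2\pi}\log B .$$
For $w\ge10$, the first three subtracted terms are at most $8.4\log w$, $2.2\log w$ and $2.7\log w$ respectively. This proves (4). ∎

## C Proof of Theorem 3

### C.1 Hidden Arms

**Lemma 6.** *Let $\mathbf X_n$ denote the past values of arm $n$, and let $Z_n\in\{0,1\}$ indicate whether that arm is "hidden". Suppose that the triples $(\mathbf X_n,F_n,Z_n)$ are independent across arms and that $P(Z_n=1\mid\mathbf X_n)\le\delta$ almost surely. Then any policy evaluates a hidden arm with probability at most $T\delta$.*

*Proof.* Let $E_{n,t}$ be the event that arm $n$ is evaluated for the first time in round $t$. It is determined by $\mathbf X_n$, the triples of the other arms and the policy's random seed. Thus $P(E_{n,t},Z_n=1)\le\delta P(E_{n,t})$. Sum over $n$ and $t$. ∎

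### C.2 A Random Prior

Let $\eta=(\epsilon/3)^d/T$, and let $q_j=q_1\eta^{j-1}$, $j\in[k]$, be a probability vector. Then $q_1\ge1/2$.

Independently for each arm, draw a type $j$ with probability $q_j$, and then draw $v_n$ uniformly from the sphere of radius $\sqrt j$ in $\mathbb R^d$. With independent standard Gaussian vectors $g,g^1,\dots,g^m\in\mathbb R^d$, set
$$F_n=\langle v_n,g\rangle,\qquad X_n^l=\langle v_n,g^l\rangle .$$
Given $v=(v_n)_n$, this is an instance of our problem with $\mu=0$ and $\sigma\le\sqrt k$.

Write $W=\sqrt k\,\mathbb E|g|$. Since $\operatorname{Var}|g|\le1$, we have $\mathbb E|g|\ge\sqrt{d-1}\ge\sqrt m/\epsilon$.

### C.3 Upper Bound on the Value Found

Condition on $g,g^1,\dots,g^m$, which makes the arms independent. Let $\Pi$ be the orthogonal projection onto the span of $g^1,\dots,g^m$. This span has dimension $m$ almost surely, and observing $\mathbf X_n$ is equivalent to observing $\Pi v_n$. For an arm of type $j$, the projection has density
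$$f_j(x)=C_{d,m}\;j^{-(d-2)/2}\,(j-|x|^2)_+^{(d-m-2)/2}.$$

Call an arm hidden if $|v_n-\Pi v_n|^2>1+\epsilon$. Arms of type $1$ are never hidden. An arm of type $j\ge2$ with projection $x$ is hidden when $y=j-|x|^2>1+\epsilon$, and in that case
$$\frac{f_j(x)}{f_{j-1}(x)}\le\Big(\frac y{y-1}\Big)^{(d-m-2)/2}\le(2/\epsilon)^{d/2}.$$
Bayes' rule gives
$$P(\text{hidden}\mid\Pi v_n=x)\le\frac{\sum_{j\ge2}\eta\,(2/\epsilon)^{d/2}q_{j-1}f_{j-1}(x)}{\sum_jq_jf_j(x)}\le\eta\,(2/\epsilon)^{d/2}\le\frac\epsilon T .$$
By Lemma 6, the policy evaluates a hidden arm with conditional probability at most $\epsilon$.

Every arm has $F_n\le\sqrt k|g|$. An arm that is not hidden has $F_n\le\sqrt k|\Pi g|+\sqrt{1+\epsilon}\,|g|$. Since $\mathbb E|\Pi g|\le\sqrt m$, we obtain
$$\mathbb E[\hat Y]\le\sqrt{km}+\big(\sqrt{1+\epsilon}+\epsilon\sqrt k\big)\mathbb E|g|\le\big(k^{-1/2}+2.5\epsilon\big)W.\tag{5}$$

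### C.4 Lower Bound on the Maximum

The unit sphere is covered by at most $(3/\epsilon)^d$ caps of Euclidean radius $\epsilon$, so each such cap has measure at least $(\epsilon/3)^d$. Given $g$, consider the arms of type $k$ whose direction is within $\epsilon$ of $g/|g|$. Their number is binomial with mean at least
$$Nq_k(\epsilon/3)^d\ge\tfrac12NT^{1-k}(\epsilon/3)^{kd}\ge\tfrac12(3/\epsilon)^d\ge4/\epsilon^2 .$$
So with probability at least $1-\epsilon^2/4$ there is such an arm, and its value is at least $(1-\epsilon^2/2)\sqrt k|g|$. In all cases $\hat F\ge-\sqrt k|g|$. It follows that
$$\mathbb E[\hat F]\ge(1-\epsilon^2)W.\tag{6}$$

### C.5 Choosing One Prior

For every $v$ we have $\mathbb E[\hat F\mid v]\le W$. By (6) and Markov's inequality, $\mathbb E[\hat F\mid v]\ge(1-\epsilon)W$ with probability at least $1-\epsilon$. Any such $v$ defines a prior of height at least $0.9\sqrt{d-1}\ge\sqrt d/2$.

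Since $\mathbb E[\hat Y\mid v]\ge0$ for every $v$, (5) shows that one of these priors satisfies
$$\frac{\mathbb E[\hat Y\mid v]}{\mathbb E[\hat F\mid v]}\le\frac{k^{-1/2}+2.5\epsilon}{(1-\epsilon)^2}\le k^{-1/2}+6\epsilon .\qquad∎$$

## D Proof of Lemma 1

Fix a large $\rho$, put $M=\lceil\rho^2e^{\rho^2}\rceil$, and then fix a large $d$. None of these depends on $N$.

Independently, make each arm *free* with probability $2M/N$. Free arms carry independent standard normal values. Every other arm has $F_n=\langle v_n,g\rangle$ and $X_n=\langle v_n,g^1\rangle$, with $v_n$ uniform on the sphere of radius $\rho/\sqrt d$ in $\mathbb R^d$.

Condition on $g$ and $g^1$. Call an arm hidden if it is free and
$$|X_n|\le s:=(1-1/d)\,\rho\,|g^1|/\sqrt d .$$
On $[-s,s]$, the past value of a non-free arm has a density bounded below by a positive number that does not depend on $N$. Lemma 6 therefore applies with $\delta=O(1/N)$. By dominated convergence, the probability of evaluating a hidden arm tends to $0$, uniformly over policies. The second moment of $\max\{\hat F,0\}$ is at most $\rho^2+2M$, so this event contributes at most $o(1)$ to $\mathbb E[\hat Y]$.

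Outside this event,
$$\hat Y\le\rho\max\{1,|g|/\sqrt d\}+\sum_{n\text{ free},\ |X_n|>s}(F_n-\rho)_+ .$$
Let $Z$ be standard normal with density $\varphi$. As $d\to\infty$, the mean of the right-hand side tends to
$$\rho+4M\,P(Z>\rho)\,\mathbb E[(Z-\rho)_+]\le\rho+4M\varphi(\rho)^2/\rho^3<\rho+1/\rho .$$
For large $d$, and then large $N$, we thus have $\mathbb E[\hat Y]\le\rho+1/\rho$.

By Chebyshev's inequality, at least $M$ arms are free with probability at least $1-2/M$. The square of the expected maximum of $M$ independent standard normals is $2\log M-\log\log M+O(1)$ [13]. Hence, for an absolute constant $C$,
$$\mathbb E[\hat F]^2\ge2\rho^2+2\log\rho-C .$$
For a sufficiently large fixed $\rho$, this strictly exceeds $2(\rho+1/\rho)^2$. So there is a $c>0$ such that $\mathbb E[\hat Y]<(1/\sqrt2-c)\,\mathbb E[\hat F]$ on average over the random prior. The same inequality must then hold for at least one of its realizations. ∎
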